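# Sharp Convergence Conditions and Lower Bounds for Trust Region Algorithms with Signed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai and Xu update the trust region radius from a convex combination of the last $m$ reduction ratios. We determine how far the nonnegativity of their weights can be relaxed, for objectives that are bounded below and have a Lipschitz gradient. For fixed $m$ and any compact set of real weight vectors with sum one, we find the necessary and sufficient condition under which a nondecreasing bound on the Hessian approximations guarantees convergence. We also give upper and lower bounds, matching up to a constant factor in $\varepsilon$, on the worst-case number of iterations needed to reach gradient norm $\varepsilon$ with bounded approximations. For fixed rational weights this number is either $\Theta(\varepsilon^{-2})$ or $\Omega(\varepsilon^{-4})$. For four fixed weights and an uncapped radius that is doubled or halved, it is $\Theta(\varepsilon^{-2})$, $\Theta(\varepsilon^{-4})$, $\exp(\Theta(\varepsilon^{-2}))$ or infinite. All four cases occur arbitrarily close to the usual method, and the last three occur even with exact Hessians in one variable.

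**Key words:** trust region method, weighted reduction ratios, global convergence, worst-case complexity, lower bound.

## 1. Introduction

We study the problem
$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$
where throughout $f$ is bounded below and $\nabla f$ is Lipschitz with constant $L$. Let $g_k=\nabla f(x_k)$. Given a symmetric matrix $B_k$ and a radius $\Delta_k$, a trust region (TR) method obtains a step $s_k$ from the subproblem
$$\min\ \phi_k(s)=g_k^Ts+\tfrac12s^TB_ks\quad\text{s.t.}\quad\|s\|\le\Delta_k, \tag{1.2}$$
and judges it by the ratio
$$r_k=\frac{f(x_k)-f(x_k+s_k)}{\mathrm{Pred}_k},\qquad \mathrm{Pred}_k=-\phi_k(s_k). \tag{1.3}$$

The usual method updates the radius from $r_k$ alone. Powell [9] proved that it gives $\inf_k\|g_k\|=0$ if $\|B_k\|\le b_k$ for a nondecreasing sequence with
$$\sum_k1/b_k=\infty, \tag{1.4}$$
and that this condition is sharp. With bounded $B_k$ it reaches $\|g_k\|\le\varepsilon$ in $O(\varepsilon^{-2})$ iterations [5], and the exponent is sharp [1].

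Grapiglia, Yuan and Yuan [4] and Rieussec and Bastin [10] extend these guarantees to large classes of rules, all of which contract after a poor step. Diouane, Habiboullah and Orban [3] find sharp slower rates when $\|B_k\|$ grows. Jiang, Marumo, Jiang and Takeda [7] study how well the best rule based on past ratios can adapt to unknown problem constants.

Dai and Xu [2] replace $r_k$ in the radius update by
$$\bar r_k=\sum_{i=1}^m w_{ki}\,r_{k-i+1},\qquad \sum_{i=1}^m w_{ki}=1, \tag{1.5}$$
where $r_j=0$ for $j\le0$. They prove convergence for nonnegative weights and linearly growing $\|B_k\|$, and ask how the weights should be chosen. Negative weights are natural candidates. They appear as soon as one extrapolates the trend of the ratios, and signed coefficients are standard in step size control for differential equations [6].

We determine exactly which weights retain the classical guarantees, and what replaces these guarantees otherwise. With a negative weight, a window containing only failed steps can enlarge the radius. Everything depends on how often this can happen, and on how negative the ratios must be for it to happen that often. One function $T$ records this information.

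Section 2 states the algorithm and defines $T$. Section 3 proves convergence and an iteration bound in terms of $T$, and Section 4 shows that both are sharp. Section 5 treats particular weights. It exhibits an open set of four-term rules whose complexity is $\Theta(\varepsilon^{-4})$ and for which (1.4) becomes $\sum_k1/(\sqrt k\,b_k)=\infty$. Section 6 concludes.

## 2. The Algorithm

Fix $m\ge1$ and a nonempty compact set $\mathcal W\subset\{w\in\mathbb R^m:\sum_iw_i=1\}$. Fix also
$$\Delta_1>0,\qquad 0<\tau_3<\tau_4<1<\tau_1,\qquad 0<\tau_2<1,\qquad 0<c_1\le\tfrac12 .$$
Constants below may depend on these parameters. The algorithm of [2] is the case in which $\mathcal W$ is the unit simplex.

**Algorithm 2.1**

*Step 1.* Choose $x_1$ and set $k=1$.

*Step 2.* Stop if $g_k=0$. Otherwise choose a symmetric $B_k$ and a step with $\|s_k\|\le\Delta_k$ and
$$\mathrm{Pred}_k\ge c_1\|g_k\|\min\{\Delta_k,\ \|g_k\|/\|B_k\|\}. \tag{2.1}$$

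*Step 3.* Choose $w_k\in\mathcal W$ and compute $r_k$ and $\bar r_k$. Set $x_{k+1}=x_k+s_k$ if $r_k>0$, and $x_{k+1}=x_k$ otherwise. Choose
$$\Delta_{k+1}\in\begin{cases}[\tau_3\Delta_k,\ \tau_4\Delta_k],&\bar r_k<\tau_2,\\ [\Delta_k,\ \tau_1\Delta_k],&\bar r_k\ge\tau_2.\end{cases} \tag{2.2}$$

*Step 4.* Increase $k$ by one and return to Step 2.

A *run* is any sequence of choices allowed by these rules. It is *exact* if (1.2) is always solved exactly, which implies (2.1), and the right endpoint is always taken in (2.2). Put
$$A=\max_{w\in\mathcal W}\|w\|_1,\qquad \gamma=\frac{\tau_1}{\tau_4},\qquad p=\frac{\log(1/\tau_4)}{\log\gamma}\in(0,1).$$
Call iteration $k$ *expanding* if $\bar r_k\ge\tau_2$. If $E$ of the iterations $k,\dots,k+l-1$ are expanding, then
$$\Delta_{k+l}\le\gamma^{E-pl}\Delta_k, \tag{2.3}$$
with equality in an exact run. Thus $p$ is the frequency of expansions needed to sustain the radius.

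For a finite or infinite sequence $u$ of nonnegative numbers, call an index $k$ *misleading* if $u_{k-m+1},\dots,u_k$ are defined and
$$\sum_{i=1}^mw_iu_{k-i+1}\le-1\quad\text{for some }w\in\mathcal W. \tag{2.4}$$
At such an index, the nonpositive ratios $r_j=-\tau_2u_j$ can produce an expansion.

For $R\ge0$, let $d(R)$ be the supremum of the proportion of misleading indices over all periodic sequences $u:\mathbb Z\to[0,R]$. This function is nondecreasing, and we write $d_\infty$ for its limit. For $t>0$ define
$$T(t)=\begin{cases}\dfrac{t}{p-d(e^t)},&d(e^t)<p,\\[2mm] \infty,&\text{otherwise.}\end{cases} \tag{2.5}$$
The quotient $T(t)/t$ is nondecreasing and at least one. In particular, $T$ is strictly increasing where it is finite.

**Lemma 2.2.** *Let $R\ge0$ and $d=d(R)$.*

*(i) Every sequence in $[0,R]^l$ has at most $dl$ misleading indices.*

*(ii) There is a sequence $u_1,u_2,\dots$ in $[0,R]$ whose first $l$ terms have at least $dl-2m$ misleading indices, for every $l$.*

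*Proof.* For (i), repeat the sequence with period $l$.

For (ii), fix $N$ and take a periodic sequence with proportion at least $d-1/N$. By averaging, some $N$ consecutive indices include at least $dN-1$ misleading ones. The corresponding terms form a finite sequence $u^{(N)}$ with at least $dN-m$ misleading indices. For $l\le N$, part (i) shows that at most $d(N-l)+m-1$ of these exceed $l$. Hence at least $dl-2m$ do not.

Let $u$ be a coordinatewise limit of a subsequence of the $u^{(N)}$. Condition (2.4) is closed because $\mathcal W$ is compact, so the lower bounds pass to $u$. □

## 3. Convergence of Algorithm 2.1

From now on $(b_k)$ denotes a nondecreasing sequence with $b_1\ge1$. The first lemma adapts [2, Lemma 3.1]. Signed weights require a two-sided estimate of the ratio.

**Lemma 3.1.** *Let $0<\delta\le1$, and suppose that $\|g_k\|\ge\delta$ and $\|B_k\|\le b_k$ for $k\le N$. There is $\tau\in(0,1]$, depending only on $L$ and the parameters, such that*
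$$\Delta_k\ge\tau\delta/b_k,\qquad \mathrm{Pred}_k\ge c_1\tau\delta^2/b_k\qquad(k\le N). \tag{3.1}$$

*Proof.* Taylor's theorem gives
$$|r_k-1|\le\frac{(L+1)b_k\Delta_k^2}{2\,\mathrm{Pred}_k}. \tag{3.2}$$
Put
$$\kappa=\min\Big\{1,\frac{2c_1(1-\tau_2)}{A(L+1)}\Big\},\qquad \tau=\tau_3^m\min\{\kappa,\Delta_1\}.$$
If $\Delta_j\le\kappa\delta/b_j$, then $\mathrm{Pred}_j\ge c_1\delta\Delta_j$, and hence $|r_j-1|\le(1-\tau_2)/A$.

We prove the radius bound by induction. It is clear for $k\le m$. Let $m\le k<N$. If iteration $k$ is expanding, then $\Delta_{k+1}\ge\Delta_k$ and the bound persists. Otherwise
$$\sum_iw_{ki}(r_{k-i+1}-1)<\tau_2-1,$$
so some $j\in[k-m+1,k]$ has $\Delta_j>\kappa\delta/b_j$. Then $\Delta_{k+1}\ge\tau_3^m\Delta_j\ge\tau\delta/b_{k+1}$. The bound on $\mathrm{Pred}_k$ follows from (2.1). □

The next lemma is the main estimate. The number of good steps limits the radius, the radius limits how negative the ratios can be, and this limits the frequency of misleading expansions.

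**Lemma 3.2.** *Under the assumptions of Lemma 3.1, put*
$$G_N=\#\{k\le N:r_k>\tau_2/2\},\qquad h_N=1+G_N+\log(b_N/\delta).$$
*Then $N\le T(Ch_N)$, where $C$ depends only on $L$ and the parameters.*

*Proof.* If $d_\infty>p$, choose $C$ with $T(C)=\infty$. So assume $d_\infty\le p$. Put
$$u_k=\max\{0,\,1-2r_k/\tau_2\},\qquad R=\max_{k\le N}u_k .$$
Suppose that iteration $k\ge m$ is expanding and that all ratios in its window are at most $\tau_2/2$. Then
$$\tau_2\le\bar r_k=\frac{\tau_2}{2}\Big(1-\sum_iw_{ki}u_{k-i+1}\Big),$$
so $k$ is misleading. By Lemma 2.2(i), at most $d(R)l+m(G_N+1)$ of the first $l\le N$ iterations are therefore expanding. By (2.3),
$$\Delta_{l+1}\le\Delta_1\gamma^{\,m(G_N+1)-(p-d(R))l}\qquad(0\le l\le N). \tag{3.3}$$

Since $d(R)\le p$, these radii are at most $\Delta_1\gamma^{m(G_N+1)}$. Also $u_k\le2|r_k-1|/\tau_2$. Hence (3.1) and (3.2) give, for large enough $C$,
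$$R\le\frac{(L+1)\,b_N^2\,\Delta_1^2\,\gamma^{2m(G_N+1)}}{c_1\tau\tau_2\delta^2}\le e^{Ch_N}.$$

Now take $l=N-1$ in (3.3) and use $\Delta_N\ge\tau\delta/b_N$. After enlarging $C$, we obtain $(p-d(R))N\le Ch_N$. By monotonicity of $d$,
$$\big(p-d(e^{Ch_N})\big)N\le Ch_N,$$
which proves the lemma. □

We use the convention $1/b_\infty=0$.

**Theorem 3.3.** *(i) Suppose that $\|B_k\|\le b_k$ for all $k$ and*
$$\sum_{j=1}^\infty\frac1{b_{\lceil T(j)\rceil}}=\infty. \tag{3.4}$$
*Then either some $g_k$ is zero or $\liminf_k\|g_k\|=0$.*

*(ii) Suppose that $\|B_k\|\le\beta$ with $\beta\ge1$, and $f(x_1)-\inf f\le F$. If $0<\varepsilon\le1$ and $\|g_k\|>\varepsilon$ for $k\le N$, then $N\le T(C'\varepsilon^{-2})$. Here $C'$ depends only on $L,\beta,F$ and the parameters.*

*Proof.* Under the assumptions of Lemma 3.1, summing the reductions in $f$ gives
$$\sum_{k\le N,\ r_k>\tau_2/2}\frac1{b_k}\le\frac{2(f(x_1)-\inf f)}{c_1\tau\tau_2\delta^2}. \tag{3.5}$$
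With $b_k=\beta$ and $\delta=\varepsilon$, this yields $h_N=O(\varepsilon^{-2})$. Part (ii) follows from Lemma 3.2.

For (i), suppose that $\|g_k\|\ge\delta$ for all $k$, with $0<\delta\le1$. Let
$$J_k=\#\{j\ge1:T(j)\le k\}.$$
Lemma 3.2 and the strict monotonicity of $T$ give $J_k\le Ch_k$. Put $J_0=h_0=0$. Since $1/b_k$ is nonincreasing, summation by parts gives
$$\sum_{T(j)\le N}\frac1{b_{\lceil T(j)\rceil}}=\sum_{k=1}^N\frac{J_k-J_{k-1}}{b_k}\le C\sum_{k=1}^N\frac{h_k-h_{k-1}}{b_k}.$$
The last sum is bounded in $N$, by (3.5) and
$$\sum_{k\ge2}\frac{\log b_k-\log b_{k-1}}{b_k}\le\int_1^\infty\frac{dt}{t^2}=1.$$
This contradicts (3.4). □

**Remark 3.1.** For nonnegative weights, $d\equiv0$ and $T(t)=t/p$. Then (3.4) is equivalent to (1.4), and we recover [2, Theorem 3.4].

## 4. Lower Bounds

Let $K(\varepsilon)$ be the supremum of all $N$ such that $\|g_k\|>\varepsilon$ for $k\le N$ in some run with $L\le1$, $f(x_1)-\inf f\le1$ and $\|B_k\|\le1$.

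**Theorem 4.1.** *(i) If the series in (3.4) converges, there is an exact run on a strictly convex quadratic in one variable, with $0<B_k\le b_k$, that converges to a nonstationary point.*

*(ii) There are $c,C'>0$ such that, for all small $\varepsilon$,*
$$T(c\varepsilon^{-2})\le K(\varepsilon)\le T(C'\varepsilon^{-2}).$$
*The lower bound holds already for exact runs on strictly convex quadratics in one variable.*

*Proof.* Let $0<\eta\le\min\{\frac12,A^{-1/2},\gamma^{-m}\Delta_1\}$, and take
$$f(x)=\tfrac12\eta^2x^2,\qquad x_1=1/\eta .$$
If $B_k>0$ and the step $s_k=-\eta^2x_k/B_k$ fits in the trust region, then it solves (1.2) and $r_k=2-\eta^2/B_k$. We use two kinds of iteration, both of which preserve $0<x_k\le1/\eta$.

- A *progress* iteration has $B_k=b_k$. Then $|s_k|\le\eta$, $|r_k-2|\le\eta^2$ and $x_{k+1}=(1-\eta^2/b_k)x_k$.
- An *idle* iteration with parameter $u\ge0$ has $B_k=\eta^2/(2+\tau_2u)\le1$. Then $|s_k|\le(2+u)/\eta$, $r_k=-\tau_2u$ and $x_{k+1}=x_k$.

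The run starts with $l_0$ progress iterations, followed by stages $j=1,2,\dots$. Stage $j$ consists of $N_j=\lceil T(j)/j\rceil$ idle iterations and then $q$ progress iterations. Its idle parameters are the successive terms of the sequence in Lemma 2.2(ii) with $R=e^j$. At a misleading index we use a weight vector satisfying (2.4), and elsewhere any vector in $\mathcal W$. If $N_j=\infty$, the stage never ends.

We now choose $q$ and $l_0$ so that all steps fit in the radii generated by these prescribed ratios. By induction on $k$, the schedule is then an exact run.

A window of progress iterations has $\bar r_k\ge2-A\eta^2>\tau_2$. Hence $l$ consecutive progress iterations multiply the radius by at least $\gamma^{(1-p)l-m}$. The first $l\le N_j$ idle iterations of stage $j$ multiply it by at least
$$\gamma^{-(p-d(e^j))l-2m}\ge\gamma^{-2m-2}.$$
This also holds when $N_j=\infty$, since then $d(e^j)\ge p$.

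Fix $q$ with $\gamma^{(1-p)q-3m-2}\ge e$. Each completed stage then multiplies the radius by at least $e$. Within a stage, the radius stays at least $\gamma^{-3m-2}$ times its starting value. Choose $l_0=O(\log(1/\eta))$ so that
$$\Delta_1\gamma^{(1-p)l_0-m}\ge2e\gamma^{3m+2}/\eta .$$
The first $l_0$ radii are at least $\gamma^{-m}\Delta_1\ge\eta$. Every radius in stage $j$ is at least $2e^j/\eta\ge(2+e^j)/\eta$. Thus all steps fit.

Since $N_j$ is nondecreasing, the progress iterations of stages $2j$ and $2j+1$, if they occur, come after at least $jN_j\ge\lceil T(j)\rceil$ iterations. Therefore
$$\sum_{k\ \mathrm{progress}}\frac1{b_k}\le l_0+q+2q\sum_{j\ge1}\frac1{b_{\lceil T(j)\rceil}} .$$
Under the hypothesis of (i) this is finite. The product of the factors $1-\eta^2/b_k$ is then positive, so $x_k$ has a positive limit.

For (ii), take $b_k=1$, $\eta=3\varepsilon$ and $j=\lfloor1/(8q\eta^2)\rfloor$. For small $\varepsilon$, the run up to the end of stage $2j$ contains at most $l_0+2jq\le1/(2\eta^2)$ progress iterations. By Bernoulli's inequality, $|g_k|\ge\eta/2>\varepsilon$ throughout this part of the run. It has at least $T(j)\ge T(c\varepsilon^{-2})$ iterations, for a suitable $c>0$. The upper bound is Theorem 3.3(ii). □

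Thus (3.4) is necessary and sufficient for the bound $\|B_k\|\le b_k$ to guarantee convergence. We can now identify the weights that retain the classical theory.

**Corollary 4.2.** *The following are equivalent:*

*(a) $d_\infty<p$;*

*(b) for every $(b_k)$ satisfying (1.4), all runs with $\|B_k\|\le b_k$ have $\inf_k\|g_k\|=0$;*

*(c) $K(\varepsilon)=\Theta(\varepsilon^{-2})$.*

*If $\mathcal W$ is a finite set of rational vectors and (a) fails, then $K(\varepsilon)=\Omega(\varepsilon^{-4})$, and convergence can fail with $\|B_k\|\le k^\alpha$ for every $\alpha>\frac12$. For such sets, convergence under linear growth, as in [2], therefore holds if and only if (a) holds.*

*Proof.* Under (a), $t\le T(t)\le Mt$ for some integer $M$. This gives (c). It also gives (b), because monotonicity and (1.4) imply $\sum_j1/b_{Mj}=\infty$.

If (a) fails, then $T(t)/t\to\infty$, so (c) fails. Moreover $J_k=o(k)$. Choose integers $k_i\ge2^i$ with $J_{k_i}\le2^{-i}k_i$ for $i\ge1$, and put
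$$\frac1{b_k}=\sum_{i:\,k_i\ge k}\frac1{k_i}.$$
This sequence satisfies (1.4), while the series in (3.4) equals $\sum_iJ_{k_i}/k_i\le1$. So (b) fails by Theorem 4.1.

Now let $\mathcal W$ be finite and rational, with common denominator $Q$, and let $d_\infty\ge p$. Fix $N$. Applying Lemma 2.2(ii) with $d(R)\ge p-1/N$ gives a vector in $[0,\infty)^N$ with at least $pN-2m-1$ misleading indices.

Fix these indices and a weight vector witnessing each. The inequalities (2.4), together with $u\ge0$, define a nonempty polyhedron, which has a vertex. After (2.4) is multiplied by $Q$, this vertex solves a nonsingular integer system whose augmented rows have 1-norm at most $H=Q(A+1)\ge2$. By Cramer's rule its coordinates are at most $H^N$. Lemma 2.2(i) gives
$$d(H^N)\ge p-(2m+1)/N .$$
Taking $N=\lfloor t/\log H\rfloor$, we get $T(t)=\Omega(t^2)$. The remaining claims follow from Theorem 4.1. □

## 5. Particular Weights

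Except in Remark 5.2, we now take $\mathcal W=\{w\}$. Write $W(z)=\sum_iw_iz^{i-1}$, so that $W(1)=1$. Reversing $w$ does not change $d$, since the sequences $u$ can be reversed too.

We say that $w$ *stalls* if $d(R)\ge p$ for some finite $R$. In that case Theorem 4.1 gives a run with $0<B_k\le1$ that remains forever at a nonstationary point, and $K(\varepsilon)=\infty$ for small $\varepsilon$.

**Proposition 5.1.** *(i) $d_\infty=1$ if and only if $W$ has a positive zero. Such weights stall for all $\tau_1,\tau_4$. All other weights satisfy $d_\infty<p$ when $\tau_1$ is close enough to one, with $\tau_4$ fixed.*

*(ii) Let $m=3$, $w_1,w_3>0$ and $w_2=-2\sqrt{w_1w_3}\cos\theta$, with $0<\theta<\pi/2$. Put $P=\lceil\pi/\theta\rceil-1$. Then $d(R)=1-1/P$ for large $R$. Hence $d_\infty<p$ if $\tau_1^{P-1}\tau_4<1$, and $w$ stalls otherwise.*

*Proof.* (i) Suppose $W(\rho)=0$ with $\rho>0$. For large $M$, the sequence $u_k=M\rho^{-k}-1$ is nonnegative for $1\le k\le N$. It satisfies (2.4) with equality for $m\le k\le N$. Lemma 2.2(i), with $N\to\infty$, gives $d_\infty=1$.

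Otherwise $W>0$ on $(0,\infty)$. By Pólya's theorem [8], for such a polynomial there is $l$ such that $(1+z)^lW(z)$ has nonnegative coefficients. A positive combination of any $l+1$ consecutive left-hand sides of (2.4) is then nonnegative. Thus $d_\infty\le l/(l+1)$. Finally, $p\to1$ as $\tau_1\downarrow1$.

(ii) Write $u_k=\lambda^kv_k$ with $\lambda=\sqrt{w_3/w_1}$. If the indices $2,\dots,l+1$ are misleading, then
$$v_{i+1}-2\cos\theta\,v_i+v_{i-1}<0\qquad(1\le i\le l).$$
Put $\omega=\pi/(l+1)$, multiply by $\sin i\omega$ and sum. Dropping two nonnegative boundary terms gives
$$2(\cos\omega-\cos\theta)\sum_{i=1}^lv_i\sin i\omega<0 .$$
Hence $\omega>\theta$, that is, $l\le P-1$. So $d_\infty\le1-1/P$. For large $M$, equality is attained by the sequence of period $P$ with $u_i=M\lambda^i\sin(i\pi/P)$ for $0\le i\le P$. □

Part (ii) is dual to Meissner's bound on the degree of a multiplier that gives a quadratic nonnegative coefficients; see [11]. Part (i) shows that the extrapolation $\bar r_k=r_k+a(r_k-r_{k-1})$ stalls for every $a>0$.

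With four weights, intermediate behaviour appears.

**Theorem 5.2.** *Let $m=4$ and $\tau_1\tau_4=1$, and let $w$ have a negative component. Then $w$ stalls unless $w$ or its reverse satisfies*
$$w_1>0,\qquad w_2=-a<0,\qquad a^2\le w_1w_3,\qquad a\le w_4 . \tag{5.1}$$
*Under (5.1) there are two cases.*

*(i) If $a<w_4$, then $K(\varepsilon)=\Theta(\varepsilon^{-4})$, and (3.4) is equivalent to $\sum_k1/(\sqrt k\,b_k)=\infty$.*

*(ii) If $a=w_4$, then $K(\varepsilon)=\exp(\Theta(\varepsilon^{-2}))$, and (3.4) is equivalent to $\sum_k1/(k\,b_k)=\infty$.*

*Proof.* Here $p=\frac12$. By Proposition 5.1 we may assume $W>0$ on $(0,\infty)$, so the first and last nonzero weights are positive. After a reversal if necessary, $w_2=-a<0$ and $w_1>0$.

If $a>w_4$, half the indices of the periodic sequence $(M,0)$ are misleading for large $M$. If $a^2>w_1w_3$, choose $y>0$ with $w_3/a<y<a/w_1$. The second and third indices of the periodic sequence $(M,My,0,0)$ are then misleading for large $M$. In both cases $w$ stalls.

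Now assume (5.1). Call $k$ a *peak* if $k+1$ is misleading, that is, if
$$au_k\ge1+w_1u_{k+1}+w_3u_{k-1}+w_4u_{k-2}.$$
Adjacent peaks $k,k+1$ would give $au_k>w_1u_{k+1}$ and $au_{k+1}>w_3u_k$, contradicting $a^2\le w_1w_3$. Define
$$Y_0=0,\qquad aY_i=1+w_4Y_{i-1},\qquad \nu(R)=\#\{i\ge1:Y_i\le R\}.$$

In a chain of peaks spaced two apart, the $i$-th peak has value at least $Y_i$. If $u$ takes values in $[0,R]$, each maximal chain therefore has at most $\nu=\nu(R)$ peaks, and the next peak is at distance at least three. Hence $d(R)\le\nu/(2\nu+1)$.

Equality is trivial for $\nu=0$. For $\nu\ge1$ it is attained by the periodic sequence $(Y_1,0,Y_2,0,\dots,Y_\nu,0,0)$. Consequently
$$T(t)=t\,\big(4\nu(e^t)+2\big). \tag{5.2}$$

If $a<w_4$, the $Y_i$ grow geometrically and $T(t)=\Theta(t^2)$. If $a=w_4$, then $Y_i=i/a$ and $T(t)=\Theta(te^t)$. Theorem 4.1 gives the orders of $K$. By monotonicity, (3.4) is equivalent to the divergence of $\sum_j1/b_{j^2}$ in the first case and of $\sum_j1/b_{2^j}$ in the second. Grouping the terms between consecutive squares, or consecutive powers of two, gives the stated series. □

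The runs in Theorem 4.1 use poor Hessian approximations. We next show that the slow rates under (5.1) do not depend on this. The technique of prescribing a run and then interpolating it follows [1].

**Theorem 5.3.** *Let $m=4$, $\tau_1=2$ and $\tau_4=\frac12$, and let $w$ satisfy (5.1). There are constants $L,c>0$ with the following property. For every small $\varepsilon$ there is $f\in C^\infty(\mathbb R)$, with $|f''|\le L$ and $f(0)-\inf f\le1$, such that the exact run from $x_1=0$ with $B_k=f''(x_k)$ has $|g_k|>\varepsilon$ for all $k\le T(c\varepsilon^{-2})$.*

*Proof.* Put $\eta=2\varepsilon\le\min\{1,\Delta_1\}/28$ and $S=\lfloor1/(50\eta^2)\rfloor$. Let $0<\zeta<\tau_2\min\{1,Y_1\}$, to be fixed below.

*Ratios and radii.* Start with $l_0$ *short* iterations of ratio $2$, where the constant $l_0$ is chosen so that the resulting radius $D_0$ is at least one. Stage $j=1,\dots,S$ consists of:

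- eleven short iterations of ratio $2$;
- three short iterations of ratio $\zeta$;
- $\nu(e^j)$ *pairs* of iterations, the $i$-th pair having ratios $\zeta-\tau_2Y_i<0$ and $\zeta$.

Let $D_j$ be the radius after the fourteen short iterations. In the $i$-th pair, the two values of $\bar r_k$ are
$$\zeta-\tau_2(w_1Y_i+w_3Y_{i-1})<\tau_2,\qquad \zeta+\tau_2(aY_i-w_4Y_{i-1})=\zeta+\tau_2 .$$
So each pair uses the radii $D_j$ and $D_j/2$, and then restores $D_j$. The fourth to eleventh short iterations have $\bar r_k=2$. Hence $D_j\ge2^{8-6}D_{j-1}$ and $D_j\ge4^j$. All radii are at least $\min\{1,\Delta_1\}/8\ge\eta$.

*Steps.* Prescribe $f'=-\eta$ at every iterate. At a short iteration prescribe $f''=1$, so that the step is $\eta$. At the start of a pair prescribe $f''=4\eta/(3D_j)$. The first trial step is then $3D_j/4$ and is rejected. The second is $D_j/2$ and is accepted.

Call $x_1$ and all trial points *nodes*. If the pairs of stage $j$ start at $x$, their accepted nodes are $x+iD_j/2$ and their rejected nodes are $x+iD_j/2+D_j/4$, for $1\le i\le\nu(e^j)$. We have $14\eta\le D_j/8$ and $D_{j+1}\ge4D_j$. Thus a rejected node of stage $j$ is at distance at least $D_j/8$ from every other node, and any two nodes are at least $\eta$ apart.

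*Values.* Put $f(0)=0$. The ratios now determine the values at all nodes. The steps of ratio $2$ reduce $f$ by $(l_0+11S)\eta^2\le\frac14$ in total, for small $\eta$. The total number $N$ of iterations does not depend on $\zeta$, and $\mathrm{Pred}_k\le\eta\Delta_12^N$. We can therefore fix $\zeta$ so that the steps of ratio $\zeta$ also contribute at most $\frac14$.

The values at iterates then lie in $[-\frac12,0]$. At a rejected node of stage $j$ we have $|r_k|\le e^j\le D_j$ and $\mathrm{Pred}_k\le\eta D_j$, so the value lies in $[-\frac12,D_j^2]$. Values across a short step differ by at most $\eta^2$, and all other gaps between adjacent nodes are at least $\frac12$. It follows that the values at adjacent nodes a distance $h$ apart differ by at most $66h^2$.

*Interpolation.* Fix a smooth nondecreasing map of $[0,1]$ onto itself that is constant near both ends. Join adjacent nodal values by rescaled copies of it, and extend by constants. This gives a smooth function $V\ge-\frac12$ that is constant near each node, with $|V''|$ bounded by an absolute constant.

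Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(-\frac12,\frac12)$ and equal to one near zero. Let $B_z\in(0,1]$ be the second derivative prescribed at the iterate $z$, with $B_z=1$ at the last iterate. Set
$$f(x)=V(x)+\sum_{z}\chi\Big(\frac{x-z}{\eta}\Big)\Big(-\eta(x-z)+\tfrac12B_z(x-z)^2\Big),$$
where $z$ ranges over the distinct iterates. The summands have disjoint supports, absolute values at most $\eta^2$, and second derivatives bounded by an absolute constant. So $f$ has all the prescribed data and satisfies the required bounds.

Finally, put $i=\lfloor S/3\rfloor$. By (5.2) and the monotonicity of $T(t)/t$,
$$N\ge\sum_{j=1}^S\frac{T(j)}{2j}\ge2i\cdot\frac{T(i)}{2i}\ge T(c\varepsilon^{-2})$$
for a suitable $c>0$. □

**Remark 5.1.** Stalling also occurs with exact Hessians. Keep $m=4$, $\tau_1=2$ and $\tau_4=\frac12$, and suppose $w_1>0>w_2$ and $w_2+w_4<0$. Take a smooth compactly supported $f$ with
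$$f(0)=f(\Delta_1/2)=f''(0)=0,\qquad f'(0)=-1,\qquad f(\Delta_1)=M\Delta_1 .$$
For large $M$, the exact run from $0$ has ratios $-M,0,-M,0,\dots$. Indeed, $\bar r_1=-w_1M$ and $\bar r_2=-w_2M$, and afterwards $\bar r_k$ alternates between $-(w_1+w_3)M<0$ and $-(w_2+w_4)M\ge\tau_2$. The radius alternates between $\Delta_1$ and $\Delta_1/2$, and no step is accepted.

**Remark 5.2.** If the weights may vary, every complexity exponent above four occurs. Let $\tau_1\tau_4=1$ and $\alpha>0$. For $0\le s\le\frac12$ put $a(s)=\exp(-s^{-1/\alpha})$, with $a(0)=0$, and $v(s)=(1-sa(s))/2$. Let $\mathcal W$ consist of the vectors
$$\big(v(s),\,-a(s),\,v(s),\,(1+s)a(s)\big).$$
Since $a(s)\le v(s)$, a peak exceeds both its neighbours, so peaks are never adjacent. The proof of (5.2) now applies with
$$Y_i=Y_{i-1}+\min_{0<s\le1/2}\{1/a(s)+sY_{i-1}\}.$$
For large $Y=Y_{i-1}$ the minimum is $\Theta(Y/(\log Y)^\alpha)$. For the lower bound, split at $s=(\log Y)^{-\alpha}$. For the upper bound, take $s=(\frac12\log Y)^{-\alpha}$. Thus $\log Y_i=\Theta(i^{1/(1+\alpha)})$, and $K(\varepsilon)=\Theta(\varepsilon^{-4-2\alpha})$.

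Table 5.1 compares five nearby rules. Its first four rows follow from Remark 3.1, Corollary 4.2 and Theorem 5.2. In the last row, index $k+2$ can be misleading only if $u_k$ exceeds $u_{k\pm1}$ and $u_{k\pm2}$. Misleading indices are then at least three apart, so $d_\infty\le\frac13<p$.

**Table 5.1.** Sharp guarantees for $\tau_1=2$, $\tau_4=\frac12$

| weights | $K(\varepsilon)$ | $(b_k)$ guarantees convergence iff |
|---|---|---|
| $(0.9,\ 0,\ 0.05,\ 0.05)$ | $\Theta(\varepsilon^{-2})$ | $\sum1/b_k=\infty$ |
| $(0.9,\ -0.02,\ 0.07,\ 0.05)$ | $\Theta(\varepsilon^{-4})$ | $\sum1/(\sqrt k\,b_k)=\infty$ |
| $(0.9,\ -0.05,\ 0.10,\ 0.05)$ | $\exp(\Theta(\varepsilon^{-2}))$ | $\sum1/(k\,b_k)=\infty$ |
| $(0.9,\ -0.06,\ 0.11,\ 0.05)$ | $\infty$ | never |
| $(0.9,\ 0.04,\ -0.02,\ 0.04,\ 0.04)$ | $\Theta(\varepsilon^{-2})$ | $\sum1/b_k=\infty$ |

The first four behaviours occur in every neighbourhood of the usual rule $(1,0,0,0)$. For $0<s\le\frac13$, take $w=(1-2s+a,-a,s,s)$ with $a=0$, $s/2$, $s$ and $2s$, respectively.

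## 6. Conclusions

Nonnegative weights are not necessary in the method of Dai and Xu. Convergence under Powell's condition and the $O(\varepsilon^{-2})$ bound both survive exactly when $d_\infty<p$. For every compact set of weights with sum one, the function $T$ gives the sharp growth condition and determines the worst-case iteration count up to a constant factor in $\varepsilon$. The critical case $d_\infty=p$ is not exceptional: with doubling and halving, it contains a relatively open set of four-term rules of complexity $\Theta(\varepsilon^{-4})$.

These results concern a fixed finite window and the update (2.2). The lower bounds in the critical case use its freedom to enlarge the radius without a cap, and the functions of Theorem 5.3 do not have uniformly Lipschitz Hessians. The rates under either additional restriction are not determined here.
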